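# A Short Proof That Conductance Recovers the Ravasz–Barabási Hierarchy

Claude

*Autonomous unpublished manuscript*

## PART A: RECOVERING NESTED CATEGORIES BY CONDUCTANCE

### A.1 The recovery problem

The task is to recover every level of a nested network from its edges alone. Chan, Mihm, and Sosa (2018), hereafter CMS, meet this task when grouping product designs into styles. Theorem 1 of their e-companion says that, on the network of Ravasz and Barabási (2003), repeated minimum-conductance partitioning passes through all the levels, and that conductance jumps at those levels only.

This note gives a shorter, self-contained proof. Like theirs, it concerns the algorithm that stops at the five-node clusters and resolves ties between optimal partitions so that both sides are connected. Section A.6 shows that the statement fails if either convention is simply dropped.

The closest earlier work is the proof by CMS, which is the only one we know of. It first establishes connectivity properties of optimal partitions (for these, see also Chang, Shao, and Zhang 2016, Theorem 11). It then locates the center of the network on the larger side, solves the 25-node network, and proceeds by induction. Partly dismantled clusters need a further lemma, whose proof is omitted there.

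Two choices make these steps unnecessary:

(i) We examine the side of a partition that *misses the center*, whether or not it is the smaller side. This is the familiar one-sided, or Dirichlet, form of conductance (see, e.g., Bauer, Hua, and Jost 2012, Section 4).

(ii) For each component of that side, we take a *largest block whose center lies in the component*. This one block bounds both the edges inside the component and the edges leaving it, in complete and incomplete clusters alike.

We retain three ideas from CMS: adding over components, counting paths between two centers through the peripheral nodes, and comparing the growth rates 5 and 4. No cited result is used in the proof.

### A.2 Blocks of the Network

All edges have weight 1. The graph $C_0$ is complete on five nodes. One node is its *center* and the other four are its *peripheral nodes*.

For $n\ge1$, the graph $C_n$ is assembled from five disjoint copies of $C_{n-1}$: one *central subcluster* and four *periphery subclusters*. The center of $C_n$ is the center of the central subcluster. The peripheral nodes of $C_n$ are the peripheral nodes of the four periphery subclusters, and a new edge joins each of them to the center of $C_n$.

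The *blocks* of $C_n$ are $C_n$ itself, its five subclusters, their subclusters, and so on. A block that is a copy of $C_k$ has *order* $k$. The construction gives two facts:

**(F1)** A block of order $k$ has $4^{k+1}$ peripheral nodes, all adjacent to its center.

**(F2)** Every edge leaving a block has the center of a larger block as an endpoint, because it was added when a larger block was assembled.

Let $m_k$ be the number of edges of $C_k$, and put

$$
\alpha_0=\frac34,\qquad \alpha_n=\frac{4^n}{4^n+2m_{n-1}}\quad(n\ge1). \tag{A1}
$$

Since $m_0=10$ and $m_k>5m_{k-1}$, the ratio $m_{n-1}/4^n$ increases strictly with $n$, and

$$
\alpha_0>\alpha_1=\tfrac16>\alpha_2>\alpha_3>\cdots. \tag{A2}
$$

### A.3 The Divisive Method

Let $S$ be a set of nodes in a graph $G$. Write $e(S)$ for the number of edges inside $S$ and $\operatorname{cut}(S)$ for the number leaving it. The sum of the degrees of its nodes is

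$$
\operatorname{volume}(S)=\operatorname{cut}(S)+2e(S).
$$

Conductance (Chung 1997) is defined by

$$
\phi(g,\bar g)=\frac{\operatorname{cut}(g)}{\min(\operatorname{volume}(g),\operatorname{volume}(\bar g))},
\qquad
\Phi(G)=\min\phi(g,\bar g), \tag{A3}
$$

where the last minimum is over partitions of the nodes into two nonempty sets. A minimizing partition is *optimal*. The conductance of a cluster is that of the subgraph it induces.

For $0\le j\le N$, let $\Omega_j$ be the categorization of $C_N$ into its blocks of order $j$.

**Theorem 1 (CMS):** Let $N\ge0$. Start from the single cluster $C_N$, and repeat the following steps until every cluster is a copy of $C_0$.

1) *Select* any cluster of least conductance, and call this conductance $\Phi_{\rm current}$.

2) *Partition* that cluster optimally. Among the optimal partitions, take any one whose two sides are connected.

3) *Evaluate* the least conductance $\Phi_{\rm next}$ among all clusters now present, and admit the categorization if $\Phi_{\rm next}>\Phi_{\rm current}$.

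Then step 2 is always possible, the algorithm terminates, and the admitted categorizations are exactly $\Omega_{N-1},\dots,\Omega_0$, in this order.

Intuitively, a cluster keeps the same conductance while its periphery subclusters are being detached, until the last one goes. The least conductance therefore rises only when a whole level has been finished.

### A.4 Proof of Theorem 1

We treat partitioning, selecting, and evaluating in turn. Only the first needs a lemma, which is proved in Section A.5.

*Partitioning clusters:* For $n\ge1$, let $C_n\backslash i$ denote $C_n$ with $i$ of its periphery subclusters removed. Thus $C_n\backslash4=C_{n-1}$. For $0\le i\le3$, call $C_n\backslash i$ a *cluster of order $n$*. A cluster of order 0 is a copy of $C_0$.

**Lemma 1:** Let $G$ be a cluster of order $n\ge1$. Then $\Phi(G)=\alpha_n$, and detaching any one periphery subcluster is optimal. In every optimal partition, the side missing the center is a union of periphery subclusters of $G$.

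No edge joins two periphery subclusters. Hence the optimal partitions with connected sides are exactly those that split $C_n\backslash i$ into one periphery subcluster and $C_n\backslash(i+1)$.

*Selecting clusters:* The two kinds of partition of $C_0$ have values $4/4$ and $6/8$, so $\Phi(C_0)=\alpha_0$. A cluster of any order $n\ge0$ therefore has conductance $\alpha_n$. By (A2), the algorithm selects a cluster of highest order.

Suppose the current categorization is $\Omega_n$ with $n\ge1$. As long as a cluster of order $n$ remains, the algorithm selects such a cluster and detaches one periphery subcluster. Once this has happened four times to each block of order $n$, the categorization is $\Omega_{n-1}$. Call these iterations *phase $n$*.

*Evaluating categorizations:* Throughout phase $n$ we have $\Phi_{\rm current}=\alpha_n$. After every iteration but the last, a cluster of order $n$ remains, so $\Phi_{\rm next}=\alpha_n$. After the last, $\Phi_{\rm next}=\alpha_{n-1}>\alpha_n$. Thus phase $n$ admits only $\Omega_{n-1}$.

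The algorithm starts at $\Omega_N$, runs through phases $N,\dots,1$, and stops at $\Omega_0$. If $N=0$, there is no iteration and nothing is admitted. ■

### A.5 Proof of Lemma 1

**Claim 1:** Let $S$ be a nonempty connected set of nodes of $G$ that misses the center of $G$. Then

$$
\operatorname{cut}(S)\ge\alpha_n\operatorname{volume}(S),
$$

with equality exactly when $S$ is a periphery subcluster of $G$.

**Proof:** Any removed subclusters were attached only to the center, so $S$ has the same cut and volume in $G$ as in $C_n$. We work in $C_n$.

If $S$ contains no center of a block, then by (F2) it lies among the four peripheral nodes of one block of order 0. Each of its nodes has at most three neighbors in $S$ and at least one outside. Hence $\operatorname{cut}(S)/\operatorname{volume}(S)\ge1/4>\alpha_n$.

Otherwise, let $B$ be a largest block whose center $u$ lies in $S$. Since $B\ne C_n$, it is a subcluster of a block of some order $k$, where $1\le k\le n$. Let $v$ be the center of that block. By the choice of $B$, the set $S$ contains no center of a block larger than $B$. This has two consequences.

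(i) By (F2), no edge inside $S$ leaves $B$. As $S$ is connected, $S\subseteq B$, and so $e(S)\le m_{k-1}$.

(ii) We have $v\notin S$. In particular $v\ne u$, so $B$ is a periphery subcluster. By (F1), its $4^k$ peripheral nodes $p$ give $4^k$ edge-disjoint paths $u,p,v$. Each path starts in $S$ and ends outside it, so $\operatorname{cut}(S)\ge4^k$.

Together with (A2), these give

$$
\frac{\operatorname{volume}(S)}{\operatorname{cut}(S)}
=1+\frac{2e(S)}{\operatorname{cut}(S)}
\le1+\frac{2m_{k-1}}{4^k}
=\frac1{\alpha_k}
\le\frac1{\alpha_n}. \tag{A4}
$$

Equality requires that $k=n$ and that every edge of $B$ lie inside $S$. Then $S=B$ is a periphery subcluster of $G$. Conversely, such a subcluster has $m_{n-1}$ edges inside it and $4^n$ leaving it, so it gives equality. ■

Now take any partition $\{g,\bar g\}$ of $G$, named so that the center lies in $\bar g$. Both cut and volume add over the components of $g$, so Claim 1 gives

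$$
\phi(g,\bar g)\ge\frac{\operatorname{cut}(g)}{\operatorname{volume}(g)}\ge\alpha_n. \tag{A5}
$$

The second inequality is strict unless every component of $g$ is a periphery subcluster.

If $g$ is a single periphery subcluster, then $\bar g$ contains the central subcluster, so $e(\bar g)\ge e(g)$. The two sides have the same cut, and hence $\operatorname{volume}(\bar g)\ge\operatorname{volume}(g)$. Both inequalities in (A5) are then equalities. This proves Lemma 1 and completes the proof of Theorem 1. ■

### A.6 Remarks on the Conventions

These remarks compare the statement above with that of CMS. They are not needed for the proof.

*Stopping:* The stopping rule is the one in Lemma 3 of CMS. If the algorithm continued, it would split each $C_0$ into an edge and a triangle, both of conductance 1. The jump from $3/4$ to 1 would then admit an extra categorization.

*Ties:* CMS note in their Section A.5 that detaching two periphery subclusters can also be optimal. Their analysis of the algorithm, in their Section A.4, detaches one at a time. Step 2 above makes that choice explicit.

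Some such rule is necessary. In $C_1$, detaching two periphery subclusters has value $8/48=1/6$ and is optimal. The detached pair has conductance 0 and is split next. The least conductance then rises from 0 to $1/6$, so a categorization with cluster sizes $5,5,15$ is admitted.

Arbitrary optimal partitions can be allowed if step 3 instead compares $\Phi_{\rm next}$ with the *largest value of $\Phi_{\rm current}$ so far*. By Lemma 1, the only additional clusters in phase $n$ are unions of several periphery subclusters. These have conductance 0, and their optimal partitions keep each component whole. The phase therefore still ends at $\Omega_{n-1}$, and until then the least conductance is 0 or $\alpha_n$. The running maximum equals $\alpha_n$ from the first iteration of the phase to the last, so again only $\Omega_{n-1}$ is admitted.

*Volume:* CMS write the conductance of $C_n$ as $4^n/\operatorname{volume}(C_{n-1})$. This equals $\alpha_n$ when the volume of a periphery subcluster is measured in $C_n$. One might instead read the volume of a side $S$ as $2e(S)$, counting only its internal edges. That replaces every value $\phi$ by $\phi/(1-\phi)$, with $1/0=\infty$. This function is strictly increasing, so all three steps of the algorithm are unchanged, and Theorem 1 holds under either reading.
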